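\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ip}{\mathcal{I}_p}
\newcommand{\Ir}{\mathcal{I}_r}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Outliers and randomized Krylov methods]{Outlying singular values only delay subspace-constrained randomized Krylov methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

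\begin{abstract}
Sun, Qi, Han and Xie proved that their subspace-constrained iterative-sketching-based Krylov (SC-IS-Krylov) method converges at a rate set by the smallest eigenvalue $\mu_1$ of an averaged sketched matrix. Their explicit bound does not improve with the number of stored directions. Under the same hypotheses, we show that enough memory removes the small eigenvalues from the rate: an eigenvalue $\mu_i$ below a threshold $\gamma$ only causes a delay proportional to $\log(\gamma/\mu_i)$. Without truncation, outliers at both ends of the spectrum are removed, and the rate depends on the square root of the condition number of the remaining cluster. This is a counterpart, for arbitrary sketching distributions, of the Axelsson--Lindskog bound for conjugate gradients. A nested variant attains an accelerated rate free of $s$ small outliers while storing $O(1+s\log(\gamma/\mu_1))$ vectors. A lower bound shows that this rate and its delay are sharp up to absolute constants. The main tool is a determinant inequality for minimal error sequences, which replaces polynomial approximation.
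\end{abstract}
\maketitle

\let\thefootnote\relax\footnotetext{Key words: linear systems, subspace constraint, iterative sketching, Kaczmarz method, Krylov subspace methods, outlying singular values}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 65F08, 68W20}

\section{Introduction}

A randomized iterative method for the consistent linear system
\begin{equation}\label{main-prob}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
reads only a random sketch of the equations in each step. The best known example is the randomized Kaczmarz method \cite{SV}. Lok and Rebrova \cite{LR1,LR2} precondition such methods by keeping a fixed group of equations $A_{\Ip}x=b_{\Ip}$ satisfied. Sun, Qi, Han and Xie \cite{SQHX} developed this technique for matrices of any rank and for general sketches. They also orthogonalize each stochastic gradient against the last $\ell-1$ search directions, which gives the SC-IS-Krylov method.

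To state their result, let $x^*=A^\dagger b$, let $\Ir$ index the remaining equations, and put $B=A_{\Ir}(I-A_{\Ip}^\dagger A_{\Ip})$. For a random sketching matrix $S$, let $\mu_1\le\dots\le\mu_\tau$ be the nonzero eigenvalues of
\[
M=\E\left[\frac{B^\top SS^\top B}{\|S^\top B\|_2^2}\right].
\]
The main theorems of \cite{SQHX} (Theorems 3.2 and 4.2 there) give the contraction factor $1-\mu_1$ for $\ell=1$ with the best stepsize, and $1-q_k\mu_1$ for general $\ell$. The number $q_k$ depends on the trajectory, and the only quantitative estimate given for it is $q_k\ge1$. The explicit guarantee is therefore
\begin{equation}\label{old}
\E\|x^k-x^*\|_2^2\le(1-\mu_1)^k\|x^0-x^*\|_2^2\qquad\text{for every }\ell .
\end{equation}

One tiny singular value of $B$ makes \eqref{old} useless. The same is true of the factor $1-\sqrt{\mu_1/\nu}$ obtained from Nesterov acceleration \cite{GHRS}, where $\nu$ is the second-moment constant in \eqref{moments} below. Conjugate gradients (CG) behave differently: a few outlying eigenvalues only postpone convergence \cite{AL}. The classical proof chooses a polynomial that vanishes at the outliers. It does not apply when a new random matrix is used in each step, because the error is then no longer a polynomial in one matrix applied to the initial error. We show that the phenomenon persists nevertheless.

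\subsection{Our contributions}

We measure the parts of the spectrum below $\gamma$ and above $\Lambda$ by
\begin{equation}\label{K}
K_-(\gamma)=\prod_{\mu_i<\gamma}\frac{\gamma}{\mu_i},\qquad
K_+(\Lambda)=\prod_{\mu_i>\Lambda}\frac{\mu_i}{\Lambda}.
\end{equation}
The constants $1\le\chi\le\nu$ of \eqref{moments} always exist, so we need no hypothesis beyond those of \cite{SQHX}. Accuracy $\varepsilon\in(0,1/2]$ means $\E\|x-x^*\|_2^2\le\varepsilon\|x^0-x^*\|_2^2$, and $O(\cdot)$ hides absolute constants only.

\begin{itemize}
\item[1.] For the unmodified SC-IS-Krylov method and every $\ell$, we prove a family of bounds that contains \eqref{old} (Theorem~\ref{thm-window}). In particular, if $\gamma\le1/\chi$ and $\ell\ge16\gamma^{-1}\log K_-(\gamma)$, then
\[
\E\|x^k-x^*\|_2^2\le K_-(\gamma)^2\exp(-\gamma k/8)\,\|x^0-x^*\|_2^2 .
\]
Taking $\gamma=\min\{\mu_{s+1},1/\chi\}$ removes the $s$ smallest eigenvalues from the rate.

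\item[2.] Without truncation, the same method reaches accuracy $\varepsilon$ after
\[
O\Big(\chi\log K_+(\Lambda)+\nu\sqrt{\Lambda/\gamma}\,\big(\log K_-(\gamma)+\log(1/\varepsilon)\big)\Big)
\]
steps, simultaneously for all $0<\gamma\le\Lambda$ (Theorem~\ref{thm-full}). It uses no spectral information.

\item[3.] For $\gamma\le1/\nu$, a nested variant reaches accuracy $\varepsilon$ with $O\big(\sqrt{\nu/\gamma}\,(\log K_-(\gamma)+\log(1/\varepsilon))\big)$ sketches and $O(1+\log K_-(\gamma))$ stored vectors (Theorem~\ref{thm-nested}). In terms of these parameters, the number of sketches is optimal among methods that move in the span of the sampled gradients (Proposition~\ref{prop-lower}).

\item[4.] We express these results through the singular values of $A$ (Corollary~\ref{cor-sv}). With row sampling we obtain, in one bound, the averaged condition number of accelerated Kaczmarz methods and the logarithmic cost of small outliers known for CG.
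\end{itemize}

\subsection{Related work}

\subsubsection{The Kaczmarz method and outlying singular values}
Accelerated Kaczmarz and sketch-and-project methods are analyzed in \cite{LS,LW,GHRS}. Large outliers can be removed by block projections \cite{DNRY}, sketched preconditioners \cite{DMY}, or subspace constraints \cite{LR1,LR2}. All these bounds depend polynomially on the smallest singular value. Small outliers are treated in \cite{KGGR,KeLuo} by supplying the method with eigenvectors or with near-kernel information. Derezi\'nski, Needell, Rebrova and Yang \cite[Section~7]{DNRY} ask for Kaczmarz-type methods that exploit small isolated singular values as well as large ones, and our results provide such methods. We do not settle the broader complexity question in \cite[Problem~2.7]{Amsel}.

\subsubsection{Minimal error methods}
Minimizing the error over several previous directions is the idea behind generalized Gearhart--Koshy acceleration \cite{Rieger}, adaptive stochastic heavy ball momentum \cite{ZHSX}, the IS-Krylov method \cite{SHX} and RPLSS \cite{XLN}. The rates in \cite{ZHSX,SHX,SQHX,XLN} are governed by the smallest eigenvalue, multiplied by a trajectory-dependent gain. Our results also apply to the IS-Krylov method, which is the case $\Ip=\emptyset$.

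Keeping the error orthogonal to the displacement and to a sum of past gradients is Nemirovski's device for acceleration \cite{Nem}; see also \cite{NZ,KDG}. Our inner loop and Lemma~\ref{lem-duration} are stochastic versions of it. They use the norm and the constant $\nu$ of \cite{GHRS}.

\subsubsection{Superlinear convergence of Krylov methods}
The deterministic model for our results is due to Axelsson and Lindskog \cite{AL}. Inexact Krylov methods are studied in \cite{SS}, and inner--outer and truncated versions of CG in \cite{GY,Notay}. With adversarial variable preconditioners, CG can be as slow as steepest descent \cite{KL}. Determinants have long served as potentials, for example in the work of Kaporin \cite{Kaporin} and of Byrd and Nocedal \cite{BN}. Lemma~\ref{lem-det} is in that tradition, although we have not found it in the literature.

\subsection{Organization}
Section~\ref{sec-2} fixes the setting and states the determinant inequality. Section~\ref{sec-3} treats the SC-IS-Krylov method, and Section~\ref{sec-4} the nested variant and the lower bound. Section~\ref{sec-5} specializes to partition and row sampling, and Section~\ref{sec-6} discusses limitations. The longer proofs are in the appendix. We work in exact arithmetic.

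\section{Notation and preliminaries}\label{sec-2}

\subsection{Notations}
From now on $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_N^2=x^\top Nx$ for $N\succeq0$. Logarithms are natural. Sketches are drawn independently. We write $\cB_k$ for the $\sigma$-algebra generated by the first $k$ draws, and $\E_k=\E[\,\cdot\mid\cB_k]$. The error of $x^k$ is $e^k=x^k-x^*$. For $\ell=\infty$ we read $\lceil k/\ell\rceil$ as $1$.

\subsection{The reduced system}
Split the row indices into $\Ip$ and $\Ir$, with $m_r=|\Ir|$. The set $\Ip$ may be empty. Put
\[
P=I-A_{\Ip}^\dagger A_{\Ip},\qquad B=A_{\Ir}P,\qquad \cR=\operatorname{Range}(B^\top),\qquad x^0=A_{\Ip}^\dagger b_{\Ip}.
\]
Since $x^*\in\operatorname{Range}(A^\top)$ and $PA_{\Ip}^\top=0$, we have $e^0=-Px^*\in\cR$. We assume $\tau=\dim\cR\ge1$, as otherwise $x^0=x^*$. For $x\in x^0+\cR$ we have
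\[
A_{\Ir}x-b_{\Ir}=B(x-x^*).
\]
All search directions and errors below lie in $\cR$. \emph{Square matrices acting on them are regarded as operators on $\cR$}, and inverses, eigenvalues and determinants are taken there.

\subsection{Preliminaries on the probability space}

\begin{assumption}\label{ass}
The system \eqref{main-prob} is consistent. The sketch $S\in\R^{m_r\times q}$ and a measurable weight $\omega(S)\ge0$ satisfy $\omega(S)\|S^\top B\|^2\le1$. With
\[
Z=\omega(S)B^\top SS^\top B,\qquad M=\E[Z],
\]
the operator $M$ is positive definite on $\cR$.
\end{assumption}

This assumption is in force throughout. It implies $0\preceq Z\preceq I$. The eigenvalues of $M$ are denoted by $\mu_1\le\dots\le\mu_\tau$, and $K_\pm$ are defined by \eqref{K}.

The \emph{default weight} is $\omega(S)=\|S^\top B\|^{-2}$, or $0$ if $S^\top B=0$. If $\E[SS^\top]\succ0$, which is the hypothesis of \cite{SQHX}, then the default weight gives $M\succ0$. Indeed, $x^\top Mx=0$ forces $S^\top Bx=0$ almost surely, and hence $Bx=0$. In that case $\mu_1$ is the quantity $\sigma_{\min}^2(H^{1/2}A_{\Ir}P)$ of \cite{SQHX}.

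We fix numbers $1\le\chi\le\nu$ such that
\begin{equation}\label{moments}
\E[(x^\top Zx)^2]\le\chi\,(x^\top Mx)^2\quad(x\in\cR),\qquad \E[ZM^{-1}Z]\preceq\nu M .
\end{equation}

\begin{lemma}\label{lem-constants}
The inequalities \eqref{moments} hold with $\chi=\nu=1/\mu_1$. If $S$ takes finitely many values with probabilities $\pi_i>0$, they also hold with $\chi=\nu=1/\min_i\pi_i$.
\end{lemma}
\begin{proof}
Since $(x^\top Zx)^2\le\|x\|_M^2\|Zx\|_{M^{-1}}^2$, the second inequality implies the first with $\chi=\nu$. The first claim follows from $ZM^{-1}Z\preceq Z^2/\mu_1\preceq Z/\mu_1$. If $Z^{(i)}$ corresponds to the $i$-th value of $S$, then $\pi_iZ^{(i)}\preceq M$. This gives $Z^{(i)}M^{-1}Z^{(i)}\preceq Z^{(i)}/\pi_i$, and the second claim follows.
\end{proof}

\subsection{Truncated Gram--Schmidt steps and a determinant inequality}
Fix $\ell\in\{1,2,\dots\}\cup\{\infty\}$. Both of our algorithms keep a list $\cL$ of at most $\ell-1$ vectors, initially empty. Suppose we are given $d^k\in\cR$ and the number $c_k=-\langle d^k,e^k\rangle$, where either $d^k=0$ or $c_k>0$. The \emph{Gram--Schmidt step} with data $(d^k,c_k)$ changes nothing if $d^k=0$. Otherwise it sets
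\begin{equation}\label{GS}
p^k=d^k-\sum_{p\in\cL}\frac{\langle d^k,p\rangle}{\|p\|^2}\,p,\qquad x^{k+1}=x^k+\frac{c_k}{\|p^k\|^2}\,p^k,
\end{equation}
appends $p^k$ to $\cL$, and deletes the oldest entry if $\cL$ now has $\ell$ entries. The following facts are standard; compare \cite[Lemma~4.1]{SQHX}.

\begin{lemma}\label{lem-GS}
The steps \eqref{GS} are well defined, and $\|e^k\|^2-\|e^{k+1}\|^2\ge c_k^2/\|d^k\|^2$ whenever $d^k\ne0$. Moreover,
\begin{equation}\label{window}
\langle e^i,e^j\rangle=\|e^j\|^2\qquad\text{for }0\le j-i\le\ell .
\end{equation}
If $\ell=\infty$, then $e^k$ is orthogonal to $d^0,\dots,d^{k-1}$.
\end{lemma}
\begin{proof}
Suppose inductively that the entries of $\cL$ are orthogonal to each other and to $e^k$, and let $d^k\neq0$. Then $\langle p^k,e^k\rangle=-c_k\ne0$, so $p^k\ne0$. The new error is orthogonal to $p^k$ and to the old list, that is, to the latest $\ell$ directions. The squared error decreases by $c_k^2/\|p^k\|^2\ge c_k^2/\|d^k\|^2$. The vector $e^i-e^j$ is a combination of at most $j-i$ of the latest directions, which gives \eqref{window}. For $\ell=\infty$ the list spans all previous $d^i$.
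\end{proof}

The next lemma is our main tool. Suppose that each step makes progress only in a weak norm $\|\cdot\|_N$, which may almost ignore some directions. Under \eqref{window}, the progress still accumulates in the Euclidean norm, at a one-time cost determined by $\det N$. For $\eta\in(0,1)$ put
\[
\theta(\eta)=\frac{\log(1+1/\eta)}{\log(1+\eta)}>1,\qquad\text{and note that }\theta(2/3)<2 .
\]

\begin{lemma}\label{lem-det}
Let $f_0,\dots,f_J\in\cR$ satisfy $\langle f_i,f_j\rangle=\|f_j\|^2$ for $i\le j$. Let $0\prec N\preceq I$, and let $z_0,\dots,z_{J-1}\in[0,1]$ satisfy
\[
\|f_j\|^2-\|f_{j+1}\|^2\ge z_j\|f_j\|_N^2 .
\]
Then, for every $\eta\in(0,1)$,
\[
\|f_J\|^2\le(\det N)^{-\theta(\eta)}\prod_{j=0}^{J-1}\big(1-(1-\eta)z_j\big)\,\|f_0\|^2 .
\]
\end{lemma}

We apply it with the operator $N_\gamma$ that has the eigenvectors of $M$ and the eigenvalues $\min\{1,\mu_i/\gamma\}$. It satisfies
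\begin{equation}\label{Ngamma}
0\prec N_\gamma\preceq I,\qquad \gamma N_\gamma\preceq M,\qquad \det N_\gamma=1/K_-(\gamma).
\end{equation}

\section{The SC-IS-Krylov method in the presence of outliers}\label{sec-3}

Algorithm~\ref{alg-1} is \cite[Algorithm~2]{SQHX}, except that our counter also advances on draws with a zero sketched residual, which are discarded there. The $k$-th iterate of \cite{SQHX} is thus our iterate at some time not less than $k$. The error never increases, so the upper bounds below hold for either way of counting. The weight $\omega$ enters only the analysis of this algorithm.

\begin{algorithm}[htpb]
\caption{The SC-IS-Krylov method \cite{SQHX}}\label{alg-1}
\begin{flushleft}
\textbf{Input:} $A$, $b$, $\Ip$, the distribution of $S$, and $\ell$.
\end{flushleft}
\begin{enumerate}
\item[1:] Set $x^0=A_{\Ip}^\dagger b_{\Ip}$, $\cL=\emptyset$ and $k=0$.
\item[2:] Draw $S_k$ and compute $\xi^k=S_k^\top(A_{\Ir}x^k-b_{\Ir})$.
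\item[3:] Obtain $x^{k+1}$ by the Gram--Schmidt step with $d^k=-PA_{\Ir}^\top S_k\xi^k$ and $c_k=\|\xi^k\|^2$.
\item[4:] Stop, or increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

Let $Z_k$ correspond to $S_k$. We have $\xi^k=S_k^\top Be^k$ and $\|d^k\|\le\|S_k^\top B\|\,\|\xi^k\|$. Hence Lemma~\ref{lem-GS} applies and gives
\begin{equation}\label{decrease}
\|e^k\|^2-\|e^{k+1}\|^2\ge\|e^k\|_{Z_k}^2 .
\end{equation}

\subsection{Convergence analysis}
For $\gamma>0$ define
\[
\varrho(\gamma)=\inf_{0\ne x\in\cR}\E\left[\min\Big\{1,\frac{x^\top Zx}{x^\top N_\gamma x}\Big\}\right].
\]

\begin{theorem}\label{thm-window}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg-1} with any truncation parameter $\ell$. For all $\gamma>0$, $\eta\in(0,1)$ and $k\ge1$,
\begin{equation}\label{main-window}
\E\|e^k\|^2\le K_-(\gamma)^{\theta(\eta)\lceil k/\ell\rceil}\,\big(1-(1-\eta)\varrho(\gamma)\big)^k\,\|e^0\|^2 .
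\end{equation}
Moreover, $\varrho(\mu_1)=\mu_1$ and $\varrho(\gamma)\ge\gamma(1-\chi\gamma/4)$. In particular, if $\gamma\le1/\chi$ and $\ell\ge16\gamma^{-1}\log K_-(\gamma)$, then
\begin{equation}\label{simple-window}
\E\|e^k\|^2\le K_-(\gamma)^2\exp(-\gamma k/8)\,\|e^0\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
Taking $\gamma=\mu_1$ and letting $\eta\downarrow0$ in \eqref{main-window} gives exactly \eqref{old}. Now let $\mu_1\to0$ while $s$, $\mu_{s+1}$ and $\chi$ stay fixed. The number of steps required by \eqref{old} grows like $1/\mu_1$. The number of steps and the memory required by \eqref{simple-window} grow like $\log(1/\mu_1)$. The method is given neither $\gamma$ nor $s$ nor any eigenvector.
\end{remark}

\subsection{Acceleration and two-sided outliers without truncation}
As long as no direction has been discarded, the method also removes large outliers and is accelerated.

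\begin{theorem}\label{thm-full}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg-1}. Let $0<\gamma\le\Lambda$ and $T=\lceil44\,\nu\sqrt{\Lambda/\gamma}\,\rceil$. For every $k\le\ell$, and thus for every $k$ if $\ell=\infty$,
\begin{equation}\label{main-full}
\E\|e^k\|^2\le\left[K_-(\gamma)^2\Big(\frac{23}{24}\Big)^{\lfloor k/(2T)\rfloor}+K_+(\Lambda)\exp\Big(-\frac{k}{16\chi}\Big)\right]\|e^0\|^2 .
\end{equation}
If $\Lambda\ge1/\nu$, the second term in the bracket can be omitted.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem-constants} we may choose $\nu\le1/\mu_1$. Then $\gamma=\mu_1$ and $\Lambda=1/\nu$ give the complexity $O(\sqrt{\nu/\mu_1}\log(1/\varepsilon))$, which is the order attained by tuned Nesterov acceleration \cite{GHRS}. When a few eigenvalues are small, a larger $\gamma$ improves on this by an unbounded factor. For $S=I$ we can take $\chi=\nu=1$. The bound then has the form of the Axelsson--Lindskog estimate \cite{AL}, except that a large outlier costs $O(\log(\mu_i/\Lambda))$ steps instead of one.
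\end{remark}

\section{A nested SC-IS-Krylov method}\label{sec-4}

The results of Section~\ref{sec-3} are most useful for block sketches. For single rows we have $\operatorname{tr}M\le1$, and the memory they require can be as large as $\tau$. Algorithm~\ref{alg-2} avoids this by storing one direction for every $T$ sketches. Its inner loop orthogonalizes against two vectors only.

\begin{algorithm}[htpb]
\caption{The nested SC-IS-Krylov method}\label{alg-2}
\begin{flushleft}
\textbf{Input:} $A$, $b$, $\Ip$, the distribution of $S$, the weight $\omega$, and $T$, $\ell$.
\end{flushleft}
\begin{enumerate}
\item[1:] Set $x^0=A_{\Ip}^\dagger b_{\Ip}$, $\cL=\emptyset$ and $j=0$.
\item[2:] Set $y^0=x^j$ and $G_0=0$. For $i=0,\dots,T-1$:
\begin{enumerate}
\item[(a)] Draw $S$ and compute
\[
\xi=S^\top(A_{\Ir}y^i-b_{\Ir}),\qquad g_i=\omega(S)PA_{\Ir}^\top S\xi,\qquad X_i=\omega(S)\|\xi\|^2 .
\]
\item[(b)] Let $\hat g_i$ be the component of $g_i$ orthogonal to $\operatorname{span}\{y^i-x^j,G_i\}$.
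\item[(c)] Set $y^{i+1}=y^i-X_i\hat g_i/\|\hat g_i\|^2$ if $X_i>0$, and $y^{i+1}=y^i$ otherwise.
\item[(d)] Set $G_{i+1}=G_i+g_i$.
\end{enumerate}
\item[3:] Obtain $x^{j+1}$ by the Gram--Schmidt step with $d^j=y^T-x^j$ and $c_j=\|d^j\|^2$.
\item[4:] Stop, or increase $j$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{thm-nested}
Algorithm~\ref{alg-2} is well defined. If $0<\gamma\le1/\nu$ and $T\ge18\sqrt{\nu/\gamma}$, then for all $\ell$ and $j\ge1$,
\[
\E\|e^j\|^2\le K_-(\gamma)^{2\lceil j/\ell\rceil}\Big(\frac{23}{24}\Big)^j\|e^0\|^2 .
\]
If also $\ell\ge96\log K_-(\gamma)$, then $\E\|e^j\|^2\le K_-(\gamma)^2\exp(-j/48)\|e^0\|^2$.
\end{theorem}

With the smallest admissible $T$ and $\ell$, accuracy $\varepsilon$ therefore takes
\begin{equation}\label{count}
O\Big(\sqrt{\nu/\gamma}\,\big(\log K_-(\gamma)+\log(1/\varepsilon)\big)\Big)
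\end{equation}
sketches. Apart from the data needed to apply $P$, the method stores $O(1+\log K_-(\gamma))$ vectors.

\subsection{Sharpness}
A \emph{span method} evaluates one vector $Z_i(y^i-x^*)$ for each draw. Each query point $y^i$, and the output, must lie in $x^0$ plus the span of the vectors evaluated before. Both of our algorithms are span methods for the default weight.

\begin{prop}\label{prop-lower}
Let $\nu\ge1$, $0<\gamma\le1/(2\nu)$ and $k\ge1$. Let $s\ge0$, and let $\mu_1,\dots,\mu_s\in(0,\gamma/4]$ satisfy $\mu_{i+1}\ge4\mu_i$. There are a system and a sketching distribution with the following properties.
\begin{enumerate}
\item[(i)] For the default weight, Assumption~\ref{ass} holds, and \eqref{moments} holds with $\chi=\nu$.
\item[(ii)] The eigenvalues of $M$ are $\mu_1,\dots,\mu_s$ and some points of $[\gamma,1/\nu]$.
\item[(iii)] After $k$ draws, the output $x$ of every span method satisfies
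\[
\E\|x-x^*\|^2\ge\frac1{32}\min\Big\{1,\;K_-(\gamma)^2\exp\big(-16k\sqrt{\gamma/\nu}\,\big)\Big\}\|e^0\|^2 .
\]
\end{enumerate}
\end{prop}

Thus a guarantee of accuracy $\varepsilon<1/32$ requires $k\ge\frac1{16}\sqrt{\nu/\gamma}\,\log\big(K_-(\gamma)^2/(32\varepsilon)\big)$. For $\varepsilon\le1/64$ this matches \eqref{count}, and Theorem~\ref{thm-full} with $\Lambda=1/\nu$, up to absolute constants. The example is a worst case for CG, diluted by zero sketches that count as draws. It shows sharpness in terms of $\nu$ and the spectrum of $M$. It is not a lower bound for every particular sampling rule.

\section{Matrices with outlying singular values}\label{sec-5}

The synthetic test matrices of \cite{SQHX} have a cluster of singular values with outliers on both sides. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$. For any $n_L,n_S\ge0$ with $n_L+n_S<r$, put $\sigma_+=\sigma_{n_L+1}$, $\sigma_-=\sigma_{r-n_S}$ and
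\[
\kappa_M=\frac{\sigma_+}{\sigma_-},\qquad D_L=\sum_{i\le n_L}\log\frac{\sigma_i}{\sigma_+},\qquad D_S=\sum_{i>r-n_S}\log\frac{\sigma_-}{\sigma_i}.
\]
We also use
\[
\kappa_B=\max\Big\{1,\frac{\|B\|}{\sigma_-}\Big\},\qquad
\bar\kappa=\max\Big\{1,\frac{\|B\|_F}{\sqrt{m_r}\,\sigma_-}\Big\}\le\kappa_B .
\]
A \emph{pass} is a number of draws that reads $m_r$ rows on average.

\begin{corollary}\label{cor-sv}
For every choice of $\Ip$, accuracy $\varepsilon$ is reached within the following numbers of passes.
\begin{enumerate}
\item[(a)] Partition $\Ir$ into $t$ blocks in any way, and sample the blocks uniformly. Algorithm~\ref{alg-1} with $\ell=\infty$ needs $O\big(D_L+\kappa_M(D_S+\log(1/\varepsilon))\big)$ passes.
\item[(b)] With the same sampling, Algorithm~\ref{alg-1} with $\ell\ge32\,t\kappa_B^2D_S$ needs $O\big(\kappa_B^2(D_S+\log(1/\varepsilon))\big)$ passes.
\item[(c)] Sample the $i$-th row $B_i$ of $B$ with probability $\pi_i=\frac12(\|B_i\|^2/\|B\|_F^2+1/m_r)$, and give it the weight $1/(2\pi_i\|B\|_F^2)$. Algorithm~\ref{alg-2} with $T=\lceil36m_r\bar\kappa\rceil$ and $\ell=1+\lceil192D_S\rceil$ needs $O\big(\bar\kappa(D_S+\log(1/\varepsilon))\big)$ passes.
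\end{enumerate}
\end{corollary}
\begin{proof}
Let $r_p=\operatorname{rank}A_{\Ip}$. By \cite[Lemma~2.1]{SQHX}, we have $\tau=r-r_p$ and $\sigma_{i+r_p}\le\sigma_i(B)\le\sigma_i$ for $i\le\tau$. So if $M=cB^\top B$ with $c>0$, then
\[
\log K_+(c\sigma_+^2)\le2D_L,\qquad \log K_-(\gamma)\le2D_S\quad\text{for }\gamma\le c\sigma_-^2 .
\]

For (a) and (b) take $\omega=(\kappa_B\sigma_-)^{-2}$. Then $c=\omega/t$, a pass is $t$ draws, and Lemma~\ref{lem-constants} allows $\chi=\nu=t$. Apply \eqref{main-full} and \eqref{simple-window} with $\gamma=c\sigma_-^2=1/(t\kappa_B^2)$ and $\Lambda=c\sigma_+^2$.

In (c) the weights satisfy Assumption~\ref{ass}, $c=1/(2\|B\|_F^2)$, and we can take $\nu=2m_r$. Apply Theorem~\ref{thm-nested} with $\gamma=1/(2m_r\bar\kappa^2)=\min\{c\sigma_-^2,1/\nu\}$.
\end{proof}

Table~\ref{tab} compares these bounds with earlier ones. The pass counts do not include the cost of applying $P$ or of orthogonalization. In (c), once the rows of $B$ are available, the total work is $O(n)$ per sampled row, because $\cL$ never has more than $\tau\le T$ entries.

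\begin{table}[h]
\centering\small
\caption{Passes that guarantee accuracy $\varepsilon$, up to absolute constants. Here $L=\log(1/\varepsilon)$ and $\kappa_0=\|B\|_F/(\sqrt{m_r}\,\sigma_\tau(B))$.}\label{tab}
\begin{tabular}{ll}
\toprule
Method and analysis & Passes\\
\midrule
SC-IS-Krylov, squared-norm row sampling \cite{SQHX} & $\kappa_0^2L$\\
Accelerated Kaczmarz applied to $B$ \cite{LS,GHRS} & $(1+\kappa_0)L$\\
CG for the normal equations \cite{AL} & $n_L+\kappa_M\big(n_S\log(2\sigma_1/\sigma_r)+L\big)$\\
SC-IS-Krylov, Corollary~\ref{cor-sv}(a) & $D_L+\kappa_M(D_S+L)$\\
Nested SC-IS-Krylov, Corollary~\ref{cor-sv}(c) & $\bar\kappa(D_S+L)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Let $m=n$, $\Ip=\emptyset$ and $\varepsilon=1/n$. Suppose $\sigma_i=\sqrt{n/i}$ for $i<n$ and $\sigma_n=n^{-10}$. With $n_S=1$, part (c) gives $O(\log^{3/2}n)$ passes. The CG bound in Table~\ref{tab} is at least of order $n^{1/3}$ for every choice of $n_L$ and $n_S$. The bounds in the first two rows are at least of order $n^{10}$. So is the tail condition number used in \cite{DNRY}, unless at least $n-1$ leading singular values are removed.
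\end{remark}

\begin{remark}
In (c), the subspace constraint can absorb the large outliers. Guruswami and Sinop \cite{GS} show that for $n_L\le m_p\le m$ there is a set $\Ip$ of $m_p$ rows with
\[
\|AP\|_F^2\le\frac{m_p+1}{m_p+1-n_L}\sum_{i>n_L}\sigma_i^2 .
\]
Since $\|AP\|_F=\|B\|_F$, the choice $m_p=2n_L<r$ gives $\bar\kappa\le1+\kappa_M\sqrt{2r/m_r}$.
\end{remark}

\section{Concluding remarks}\label{sec-6}

The stored directions of the SC-IS-Krylov method have a quantifiable effect for every sketching distribution. With enough memory they turn a polynomial dependence on a few outlying eigenvalues into a logarithmic one. Without truncation they also yield square-root acceleration.

Some limitations remain. Our constants are not optimized, and in the absence of outliers a tuned Nesterov method has a better constant. We do not claim the accelerated rate for Algorithm~\ref{alg-1} once directions are discarded. We do not know whether the memory $O(1+\log K_-(\gamma))$, or the logarithmic cost of a large outlier, can be reduced. We report no numerical experiments, and rounding errors are not analyzed.

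\section{Appendix. Proof of the main results}

\subsection{Proof of Lemma \ref{lem-det}}

\begin{proof}
Put $E_j=\|f_j\|^2$, $a_j=E_j-E_{j+1}\ge0$ and $h=\theta(\eta)-1>0$. Then $(1+\eta)^{-h}=\eta$. We may assume $f_J\ne0$, so that all $E_j$ are positive. Decreasing $z_j$ preserves the hypothesis, so by continuity we may also assume that all $z_j<1$.

\emph{Step 1: a two-term recurrence.} For weights $w_j\ge0$ to be chosen, define
\[
Q_0=I+\frac{f_0f_0^\top}{hE_0},\qquad Q_{j+1}=Q_j+w_jf_jf_j^\top,
\]
\[
\alpha_j=\det Q_j\,\frac{f_j^\top Q_j^{-1}f_j}{E_j},\qquad
\beta_j=\det Q_j\,\frac{f_j^\top(I-Q_j^{-1})f_j}{E_j^2}.
\]
Then $\det Q_j=\alpha_j+E_j\beta_j$, $\alpha_0=1$ and $\beta_0=1/(hE_0)$. The rank-one update formulas for the determinant and the inverse give
\[
\det Q_{j+1}=\alpha_j+E_j(\beta_j+w_j\alpha_j),\qquad \det Q_{j+1}\;f_j^\top Q_{j+1}^{-1}f_j=E_j\alpha_j .
\]
Hence
\[
\det Q_{j+1}\,\frac{f_j^\top(I-Q_{j+1}^{-1})f_j}{E_j^2}=\beta_j+w_j\alpha_j .
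\]
By hypothesis, $f_{j+1}/E_{j+1}-f_j/E_j$ is orthogonal to $f_0,\dots,f_j$. It therefore lies in the kernel of the symmetric operator $I-Q_{j+1}^{-1}$, so the left side above equals $\beta_{j+1}$. Using also $\alpha_{j+1}=\det Q_{j+1}-E_{j+1}\beta_{j+1}$, we obtain
\begin{equation}\label{rec}
\beta_{j+1}=\beta_j+w_j\alpha_j,\qquad \alpha_{j+1}=\alpha_j+a_j\beta_{j+1}.
\end{equation}
In particular, all $\alpha_j$ and $\beta_j$ are positive.

\emph{Step 2: choice of the weights.} We choose the $w_j$ successively so that
\begin{equation}\label{onestep}
\big(1+w_j\|f_j\|_N^2\big)^{1+h}\,\frac{\alpha_j^h\beta_j}{\alpha_{j+1}^h\beta_{j+1}}\le1-(1-\eta)z_j .
\end{equation}
Write $z=z_j$ and $y=a_j\beta_j/\alpha_j$.

If $y\ge\eta z$, take $w_j=0$. By \eqref{rec}, the left side of \eqref{onestep} equals $(1+y)^{-h}\le(1+\eta z)^{-h}$. The last expression is convex in $z$, and takes the values $1$ at $z=0$ and $\eta$ at $z=1$. This proves \eqref{onestep}.

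If $y<\eta z$, take $w_j=z\beta_j/((1-z)\alpha_j)$. Then \eqref{rec} and $z\|f_j\|_N^2\le a_j$ give
\[
\frac{\beta_j}{\beta_{j+1}}=1-z,\qquad \frac{\alpha_{j+1}}{\alpha_j}=1+\frac y{1-z}\ge1+w_j\|f_j\|_N^2 .
\]
So the left side of \eqref{onestep} is at most $(1+\frac y{1-z})(1-z)=1-z+y\le1-(1-\eta)z$.

\emph{Step 3: two bounds for $\det Q_J$.} By Hadamard's inequality, $\det(I+\sum_iv_iv_i^\top)\le\prod_i(1+\|v_i\|^2)$ for any vectors $v_i$. Since $Q_J\preceq N^{-1}+(Q_J-I)$ and $\|f_0\|_N^2\le E_0$,
\[
\det Q_J\le\frac{\det\big(I+N^{1/2}(Q_J-I)N^{1/2}\big)}{\det N}\le\frac{1+1/h}{\det N}\prod_{j<J}\big(1+w_j\|f_j\|_N^2\big).
\]
On the other hand, the weighted arithmetic--geometric mean inequality gives
\[
\alpha_J^h\cdot hE_J\beta_J\le\Big(\frac{h\alpha_J+hE_J\beta_J}{1+h}\Big)^{1+h}=\Big(\frac{\det Q_J}{1+1/h}\Big)^{1+h}.
\]
Combining these two bounds with the product of \eqref{onestep} over $j$, we find
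\[
hE_J\,\alpha_J^h\beta_J\le(\det N)^{-(1+h)}\,\frac{\alpha_J^h\beta_J}{\alpha_0^h\beta_0}\prod_{j<J}\big(1-(1-\eta)z_j\big).
\]
Since $\alpha_0^h\beta_0=1/(hE_0)$, this is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm-window}}

\begin{proof}
Put $z_j=\min\{1,\|e^j\|_{Z_j}^2/\|e^j\|_{N_\gamma}^2\}$ if $e^j\ne0$, and $z_j=1$ otherwise. Split the first $k$ steps into $\lceil k/\ell\rceil$ consecutive groups of at most $\ell$ steps. By \eqref{window} and \eqref{decrease}, Lemma~\ref{lem-det} with $N=N_\gamma$ applies to each group on every sample path. Therefore
\[
\|e^k\|^2\le K_-(\gamma)^{\theta(\eta)\lceil k/\ell\rceil}\prod_{j<k}\big(1-(1-\eta)z_j\big)\,\|e^0\|^2 .
\]
The sketch $S_j$ is independent of $\cB_j$, so $\E_jz_j\ge\varrho(\gamma)$. The tower property gives \eqref{main-window}.

For $\gamma=\mu_1$ we have $N_\gamma=I$. Then $Z\preceq I$ gives $\varrho(\mu_1)=\inf_x\|x\|_M^2/\|x\|^2=\mu_1$. For general $\gamma$ and $x\ne0$, put $u=\gamma\,x^\top Zx/x^\top Mx$. By \eqref{Ngamma}, $x^\top Zx/x^\top N_\gamma x\ge u$. Also $\min\{1,u\}\ge u-u^2/4$, $\E u=\gamma$ and $\E u^2\le\chi\gamma^2$. Hence $\varrho(\gamma)\ge\gamma(1-\chi\gamma/4)$.

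Finally let $\gamma\le1/\chi$ and $\eta=2/3$. Then $(1-\eta)\varrho(\gamma)\ge\gamma/4$ and $\theta(\eta)<2$. The condition on $\ell$ gives $K_-(\gamma)^{2\lceil k/\ell\rceil}\le K_-(\gamma)^2\exp(\gamma k/8)$, and \eqref{simple-window} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-full}}

We first bound the time that a sequence can spend near one point while staying orthogonal to the sum of its past stochastic gradients.

\begin{lemma}\label{lem-duration}
Let $(\cB_k)$ be a filtration. Let $W_0,W_1,\dots$ be identically distributed operators with $0\preceq W_k\preceq I$, where $W_k$ is $\cB_{k+1}$-measurable and independent of $\cB_k$. Suppose that $V=\E W_k$ satisfies
\[
V\succeq\gamma'N,\qquad \E[W_kV^{-1}W_k]\preceq\nu'V,
\]
where $\gamma'>0$ and $0\prec N\preceq I$. Fix $f\ne0$ and put $\varphi=\|f\|_N^2$. Let $v_k\in\cR$ and $\iota_k\in\{0,1\}$ be $\cB_k$-measurable, and put $U_k=\sum_{i<k}\iota_iW_iv_i$. If $\|v_k-f\|^2\le\varphi/4$ and $\langle U_k,v_k\rangle=0$ whenever $\iota_k=1$, then
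\[
\Big(\E\sum_k\iota_k\Big)^2\le\frac{4\nu'}{\gamma'\varphi}\;\E\sum_k\iota_k\|v_k\|_V^2 .
\]
\end{lemma}
\begin{proof}
By monotone convergence it suffices to treat sums over $k<k_0$, for which all the variables involved are bounded. We have
\begin{align*}
\E_k\|U_{k+1}\|_{V^{-1}}^2&=\|U_k\|_{V^{-1}}^2+2\iota_k\langle U_k,v_k\rangle+\iota_k\E_k\|W_kv_k\|_{V^{-1}}^2\\
&\le\|U_k\|_{V^{-1}}^2+\nu'\iota_k\|v_k\|_V^2 .
\end{align*}
Let $y=V^{-1}Nf$. From $V^{-1}\preceq N^{-1}/\gamma'$ we get $\|y\|_V^2\le\varphi/\gamma'$. Since $\|Nf\|^2\le\varphi$,
\[
\E_k\langle U_{k+1}-U_k,y\rangle=\iota_k\langle v_k,Nf\rangle\ge\iota_k\big(\varphi-\|v_k-f\|\sqrt\varphi\big)\ge\iota_k\varphi/2 .
\]
Summing over $k$ and applying the Cauchy--Schwarz inequality gives
\[
\frac\varphi2\,\E\sum_{k<k_0}\iota_k\le\E\langle U_{k_0},y\rangle\le\Big(\frac{\varphi}{\gamma'}\cdot\nu'\,\E\sum_{k<k_0}\iota_k\|v_k\|_V^2\Big)^{1/2}.\qedhere
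\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-full}]
Truncation does not affect $x^0,\dots,x^\ell$, so we may take $\ell=\infty$. Put
\[
g_k=Z_ke^k,\qquad X_k=\langle g_k,e^k\rangle,\qquad \bar X_k=\E_kX_k=\|e^k\|_M^2,\qquad a_k=\|e^k\|^2-\|e^{k+1}\|^2 .
\]
Let $\hat g_k$ be the component of $g_k$ orthogonal to $g_0,\dots,g_{k-1}$. Each $g_i$ is a multiple of $d^i$. Hence Lemma~\ref{lem-GS} gives $X_k=\langle\hat g_k,e^k-e^{k+1}\rangle$ and $\|e^k-e^{k+1}\|^2=a_k$. It follows that
\begin{equation}\label{Xa}
X_k^2\le\|\hat g_k\|^2a_k .
\end{equation}

If $\Lambda<1/\nu$, let $C$ have the eigenvectors of $M$ and the eigenvalues $\min\{1,\Lambda/\mu_i\}$. If $\Lambda\ge1/\nu$, let $C=I$. Put $Y_k=\|g_k\|_C^2$. In both cases
\begin{equation}\label{EY}
0\prec C\preceq I,\qquad\det C\ge1/K_+(\Lambda),\qquad \E_kY_k\le\Lambda\nu\bar X_k .
\end{equation}
The last inequality follows from $C\preceq\Lambda M^{-1}$ and \eqref{moments} in the first case, and from $Z_k^2\preceq Z_k$ in the second.

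\emph{Step 1: large outliers affect few steps.} Call step $k$ \emph{exceptional} if $\|\hat g_k\|^2>2Y_k$. Let $\mathcal J$ be a finite set of exceptional steps, and let $G$ have the columns $g_k$, $k\in\mathcal J$. These columns are linearly independent, and
\[
2^{|\mathcal J|}\prod_{k\in\mathcal J}Y_k\le\prod_{k\in\mathcal J}\|\hat g_k\|^2\le\det(G^\top G)\le\frac{\det(G^\top CG)}{\det C}\le K_+(\Lambda)\prod_{k\in\mathcal J}Y_k .
\]
The second inequality holds because $\det(G^\top G)$ is the product of the squared distances from each column to the span of the preceding columns. The third holds because, by interlacing and $C\preceq I$, every compression of $C$ has determinant at least $\det C$. The fourth is Hadamard's inequality. So the number $F_k$ of exceptional steps among the first $k$ satisfies $2^{F_k}\le K_+(\Lambda)$.

Call step $k$ \emph{idle} if, given $\cB_k$, it is exceptional with probability greater than $1/(4\chi)$. Otherwise call it \emph{active}. This classification is $\cB_k$-measurable. Let $H_k$ be the number of idle steps among the first $k$. On an idle step, $\E_k2^{-(F_{k+1}-F_k)}\le1-1/(8\chi)$. Hence $2^{-F_k}\exp(H_k/(8\chi))$ is a supermartingale, and $\E\exp(H_k/(8\chi))\le K_+(\Lambda)$ for all $k$. Consequently there are almost surely only finitely many idle steps, and
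\begin{equation}\label{idle}
\Prob(H_k>k/2)\le K_+(\Lambda)\exp\big(-k/(16\chi)\big).
\end{equation}
If $\Lambda\ge1/\nu$, then no step is exceptional or idle, and this probability is zero.

\emph{Step 2: progress during $T$ active steps.} Let $t_j$ be the least $k$ such that $jT$ of the steps $0,\dots,k-1$ are active. This is an almost surely finite stopping time. Put $f_j=e^{t_j}$. We claim that
\begin{equation}\label{epoch}
\Prob\Big(\|f_j\|^2-\|f_{j+1}\|^2\ge\tfrac14\|f_j\|_{N_\gamma}^2\;\Big|\;\cB_{t_j}\Big)\ge\frac12 .
\end{equation}
In the rest of this step we condition on $\cB_{t_j}$. The later sketches remain independent, with the original distribution. Write $f=f_j$ and $\varphi=\|f\|_{N_\gamma}^2$. We may assume $f\ne0$.

Call step $k$ \emph{live} if it is active, $t_j\le k<t_{j+1}$, and $\|f\|^2-\|e^k\|^2<\varphi/4$. This is a $\cB_k$-measurable condition. On a live step, $e^k\ne0$, and $\|e^k-f\|^2<\varphi/4$ by \eqref{window}. The decreases on all live steps but the last sum to less than $\varphi/4$, so
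\begin{equation}\label{budget}
\sum_{k\text{ live}}\min\{a_k,\varphi/4\}\le\varphi/2 .
\end{equation}

Consider a live step $k$. By \eqref{moments} and the Cauchy--Schwarz inequality,
\[
\E_k[X_k\mathbf 1_{\text{exceptional}}]\le\big(\chi\bar X_k^2/(4\chi)\big)^{1/2}=\bar X_k/2 .
\]
If the step is not exceptional, then \eqref{Xa} gives $X_k^2\le2Y_ka_k$. Whichever term attains the minimum, we then have
\[
X_k^2\le\min\{a_k,\varphi/4\}\,\big(2Y_k+4X_k^2/\varphi\big).
\]
The Cauchy--Schwarz inequality, \eqref{EY} and \eqref{moments} now yield
\[
\frac{\bar X_k^2}4\le\big(\E_k[X_k\mathbf 1_{\text{not exceptional}}]\big)^2\le\E_k\big[\min\{a_k,\varphi/4\}\big]\Big(2\Lambda\nu\bar X_k+\frac{4\chi\bar X_k^2}\varphi\Big).
\]
Therefore
\[
\E_k\big[\min\{a_k,\varphi/4\}\big]\ge\min\Big\{\frac{\bar X_k}{16\Lambda\nu},\,\frac{\varphi}{32\chi}\Big\}.
\]
Call a live step \emph{light} if the first term attains this minimum, and \emph{heavy} otherwise. Taking expectations in \eqref{budget} gives
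\[
\E\,\#\{\text{heavy steps}\}\le16\chi,\qquad \E\sum_{k\text{ light}}\bar X_k\le8\Lambda\nu\varphi .
\]

Apply Lemma~\ref{lem-duration} from time $t_j$ on, with $W_k=Z_k$, $v_k=e^k$, $N=N_\gamma$, $\gamma'=\gamma$, $\nu'=\nu$, and with $\iota_k$ the indicator of a light step. Its orthogonality condition holds because $e^k$ is orthogonal to all earlier $g_i$. We obtain
\[
\E\,\#\{\text{light steps}\}\le\sqrt{32\nu^2\Lambda/\gamma}\le6\nu\sqrt{\Lambda/\gamma}.
\]
Since $\chi\le\nu$ and $\gamma\le\Lambda$, the expected number of live steps is at most $22\nu\sqrt{\Lambda/\gamma}\le T/2$. If the event in \eqref{epoch} fails, there are exactly $T$ live steps. Markov's inequality proves \eqref{epoch}.

\emph{Step 3: conclusion.} Let $z_j=1/4$ on the event in \eqref{epoch}, and $z_j=0$ otherwise. Then $z_j$ is $\cB_{t_{j+1}}$-measurable and $\E[z_j\mid\cB_{t_j}]\ge1/8$. By \eqref{window} with $\ell=\infty$, Lemma~\ref{lem-det} applies to $f_0,\dots,f_J$ with $N=N_\gamma$ and $\eta=2/3$. It gives
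\[
\E\|f_J\|^2\le K_-(\gamma)^2\,\E\prod_{j<J}(1-z_j/3)\;\|e^0\|^2\le K_-(\gamma)^2(23/24)^J\|e^0\|^2 .
\]
Take $J=\lfloor k/(2T)\rfloor$. If $H_k\le k/2$, then $t_J\le k$ and $\|e^k\|\le\|f_J\|$. Otherwise we use $\|e^k\|\le\|e^0\|$ and \eqref{idle}. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm-nested}}

\begin{proof}
Fix an outer step $j$ and condition on all earlier draws. Put $f=e^j$ and $v_i=y^i-x^*$, and let $Z_i$ correspond to the $i$-th inner draw. Then $g_i=Z_iv_i$ and $X_i=\|v_i\|_{Z_i}^2\ge\|g_i\|^2$.

\emph{Step 1: invariants.} We show by induction that $v_i$ is orthogonal to $v_i-f$ and to $G_i$. This holds for $i=0$. If $X_i=0$, then $g_i=0$ and nothing changes. Otherwise $\langle\hat g_i,v_i\rangle=X_i>0$, so the step is well defined. The vector $v_{i+1}$ is orthogonal to $\hat g_i$, $v_i-f$ and $G_i$, and the span of these three contains $v_{i+1}-f$ and $G_{i+1}$. This completes the induction. It follows that
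\begin{equation}\label{inner}
\Delta_i:=\|f\|^2-\|v_i\|^2=\|v_i-f\|^2,\qquad \Delta_{i+1}\ge\Delta_i+X_i .
\end{equation}
Also $-\langle d^j,f\rangle=\|d^j\|^2=\Delta_T$. So Step 3 of the algorithm is a valid Gram--Schmidt step, and Lemma~\ref{lem-GS} gives $\|e^j\|^2-\|e^{j+1}\|^2\ge\Delta_T$.

\emph{Step 2: progress of the inner loop.} Let $\varphi=\|f\|_{N_\gamma}^2$. We claim that $\Prob(\Delta_T\ge\varphi/4)\ge1/2$. We may assume $f\ne0$. Let $\iota_i=1$ if $i<T$ and $\Delta_i<\varphi/4$, and $\iota_i=0$ otherwise. The sequence $(\iota_i)$ is nonincreasing, and $\sum_i\iota_i=T$ if $\Delta_T<\varphi/4$. By Markov's inequality it suffices to prove
\begin{equation}\label{nine}
\E\sum_i\iota_i\le9\sqrt{\nu/\gamma}.
\end{equation}

Call a draw \emph{large} if $\|f\|_Z^2>\varphi$, and let $\pi$ be the probability of this event. If $\iota_i=1$, then
\[
\big|\,\|v_i\|_{Z_i}-\|f\|_{Z_i}\big|\le\|v_i-f\|<\sqrt\varphi/2 .
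\]
In that case a large draw gives $X_i>\varphi/4$, and hence $\iota_{i+1}=0$. Any other draw gives $X_i\le9\varphi/4$. In particular, at most one step with $\iota_i=1$ has a large draw, so $\pi\,\E\sum_i\iota_i\le1$. If $\pi\ge1/(4\nu)$, then $\E\sum_i\iota_i\le4\nu\le4\sqrt{\nu/\gamma}$, and \eqref{nine} holds.

Suppose $\pi<1/(4\nu)$. Let $W_i=0$ if the $i$-th draw is large and $W_i=Z_i$ otherwise, and put $V=\E W_i$. By \eqref{moments} and the Cauchy--Schwarz inequality,
\[
x^\top(M-V)x\le\sqrt{\pi\chi}\;x^\top Mx\le\tfrac12x^\top Mx\qquad(x\in\cR).
\]
Hence
\[
V\succeq\tfrac12M\succeq\tfrac\gamma2N_\gamma,\qquad \E[W_iV^{-1}W_i]\preceq2\,\E[ZM^{-1}Z]\preceq2\nu M\preceq4\nu V .
\]
If $\iota_i=1$, then no earlier inner draw was large. So $\sum_{i'<i}\iota_{i'}W_{i'}v_{i'}=G_i$, which is orthogonal to $v_i$.

In the sum $\sum_i\iota_i\|v_i\|_{W_i}^2$, the last term with $\iota_i=1$ is at most $9\varphi/4$. The earlier terms add up to less than $\varphi/4$, by \eqref{inner}. Taking expectations gives $\E\sum_i\iota_i\|v_i\|_V^2\le5\varphi/2$. Lemma~\ref{lem-duration} with $\gamma'=\gamma/2$ and $\nu'=4\nu$ now yields $(\E\sum_i\iota_i)^2\le80\nu/\gamma$. This proves \eqref{nine}.

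\emph{Step 3: conclusion.} Let $z_j=1/4$ if $\Delta_T\ge\varphi/4$ in outer step $j$, and $z_j=0$ otherwise. Given the earlier outer steps, $z_j$ has mean at least $1/8$. Apply Lemma~\ref{lem-det} with $N=N_\gamma$ and $\eta=2/3$ to consecutive groups of at most $\ell$ outer steps, and take expectations as in the proof of Theorem~\ref{thm-window}. This gives the first bound. If $\ell\ge96\log K_-(\gamma)$, then $K_-(\gamma)^{2\lceil j/\ell\rceil}\le K_-(\gamma)^2\exp(j/48)$. Since $23/24\le\exp(-1/24)$, the second bound follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop-lower}}

The passage from a polynomial estimate to a worst-case initial error is the classical duality argument for CG; see \cite{Greenbaum}.

\begin{proof}
Put $\delta=\nu\gamma\le1/2$, $\lambda_i=\nu\mu_i$, $d=\lfloor2k/\nu\rfloor$, $K=\prod_{i\le s}\delta/\lambda_i$ and $\mathcal X=\{\lambda_1,\dots,\lambda_s\}\cup[\delta,1]$. Let $\Gamma$ be the supremum of $|\psi(0)|$ over real polynomials $\psi$ of degree at most $d$ with $|\psi|\le1$ on $\mathcal X$.

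\emph{Step 1: a bound for $\Gamma$.} Take such a polynomial. By Bernstein's lemma, $|\psi(z)|\le R^d$ for complex $z$, where $R\ge1$ is defined by
\[
R+R^{-1}=\frac{2(|z-\delta|+|z-1|)}{1-\delta}.
\]
On the circle $|z|=\delta$ we have $(\log R)^2\le R+R^{-1}-2\le8\delta/(1-\delta)\le16\delta$. So $|\psi(z)|\le\exp(4d\sqrt\delta)\le\exp(8k\sqrt{\gamma/\nu})$ there. Hermite's formula for interpolation at $\lambda_1,\dots,\lambda_s$ reads
\[
\psi(0)=\sum_{i=1}^s\psi(\lambda_i)\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}
+\frac1{2\pi\mathrm i}\oint_{|z|=\delta}\frac{\psi(z)}z\prod_{i=1}^s\frac{\lambda_i}{\lambda_i-z}\,dz .
\]
We use the separation of the $\lambda_i$ and $\prod_{j\ge1}(1-4^{-j})\ge2/3$. The $i$-th term of the sum has modulus at most $\frac32\cdot3^{-(i-1)}$. The product in the integral has modulus at most $3/(2K)$. Therefore
\begin{equation}\label{Gamma}
\Gamma\le\frac94+\frac{3\exp(8k\sqrt{\gamma/\nu})}{2K}\le4\max\Big\{1,\frac{\exp(8k\sqrt{\gamma/\nu})}K\Big\}.
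\end{equation}

\emph{Step 2: the instance.} Equip the polynomials of degree at most $d$ with the maximum norm on $\mathcal X$. The unit ball of the dual space is the convex hull of the point evaluations on $\mathcal X$ and their negatives. So there are finitely many distinct points $u_j\in\mathcal X$ and real numbers $w_j$ such that
\[
\psi(0)=\sum_jw_j\psi(u_j)\quad(\deg\psi\le d),\qquad \sum_j|w_j|\le\Gamma .
\]
By adding points with $w_j=0$, we may assume that $\lambda_1,\dots,\lambda_s$ and $1$ are among the $u_j$.

Let $D=\operatorname{diag}(u_j)$, $A=D^{1/2}$, $x^*=(|w_j|^{1/2})_j$, $b=Ax^*$ and $\Ip=\emptyset$, so that $x^0=0$. Let $S=I$ with probability $1/\nu$, and $S=0$ otherwise. Then $Z\in\{D,0\}$ and $M=D/\nu$. Both inequalities in \eqref{moments} are equalities with $\chi=\nu$. This proves (i) and (ii), and shows that $K_-(\gamma)=K$.

\emph{Step 3: the error.} By Markov's inequality, with probability at least $1/2$ no more than $d$ of the $k$ draws are nonzero. Each nonzero draw raises the attainable polynomial degree by at most one. On this event, therefore, $x-x^*=\psi(D)e^0$ for some $\psi$ with $\deg\psi\le d$ and $\psi(0)=1$. By the Cauchy--Schwarz inequality,
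\[
1=\Big(\sum_jw_j\psi(u_j)\Big)^2\le\sum_j|w_j|\cdot\sum_j|w_j|\psi(u_j)^2=\|e^0\|^2\,\|x-x^*\|^2 .
\]
Since $\|e^0\|^2\le\Gamma$, we get $\|x-x^*\|^2\ge\Gamma^{-2}\|e^0\|^2$ on this event. Together with \eqref{Gamma}, this proves (iii).
\end{proof}

\end{document}
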